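# Controlling networks with cubic couplings: Is exponential energy needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering a damped linear undirected network of bounded degree from one node costs an energy exponential in the number of nodes $N$. We prove that a cubic term of any strength $0<\varepsilon\le1$ in the diffusive coupling can remove this barrier. If the link weights are bounded, and adjacent weights differ from each other and from zero by a fixed amount, any two states in the unit cube can be joined exactly, in any time $T_f\le1$, with energy at most $K^r/(\varepsilon T_f^2)$. Here $r$ is the largest distance from the driver and $K$ is independent of the graph. With damping, exponential growth in $r$ is unavoidable. The cost for small-world networks of this kind is therefore polynomial in $N$. For arbitrary degrees, we bound the energy through the number of rounds needed to tell structurally similar nodes apart. With high probability this bound is quasi-polynomial on any graph of logarithmic diameter with independent weights of bounded density.

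---

Many natural and engineered systems consist of a large number of units coupled through a network. Usually only a few units, the driver nodes, accept external signals, and all others must be steered through the couplings [1]. Whether this is possible in principle depends on the structure of the network [2]. Whether it is possible in practice depends on the energy of the signals.

Yan *et al.* [3] derived scaling laws for this energy in linear networks. They found that the worst-case cost diverges as $T_f^{-\theta}$, with $\theta\gg1$, for a short control time $T_f$, and they argued that structurally similar nodes make control expensive. For one driver $\theta=2N-1$ [4]. In stable undirected networks with $M$ drivers, the cost also grows exponentially in $N/M$ [5,6]; see [7] for a recent survey. Nonlinear networks can behave differently [8,9]. The saturation method of Jurdjevic and Kupka proves controllability for polynomial systems of odd degree [10], and it has been extended to partial differential equations [11,12]. A related bracket condition has been verified on polynomial networks by separating inequivalent neighbors [13]. These results are qualitative. Saturation takes a new limit at every step, and does not say how the cost depends on $N$.

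In this Letter, we ask whether the exponential cost belongs to the network or only to its linear model. We keep the first nonlinear term of an odd coupling law and bound the energy of exact control from *below* and *above*. Our main results [see Eqs. (6) and (7)] show that, when adjacent weights are separated, the exponent of the cost is set by the distance from the drivers rather than by the number of nodes, and $\theta$ drops to at most $2$. For general weights, the distance is replaced by a measure of structural similarity.

Consider a connected undirected network with maximum degree $d$ and link weights $0<w_{ij}=w_{ji}\le1$; put $w_{ij}=0$ when there is no link. The dynamics is

$$\dot x_i=-a\,\phi(x_i)+\sum_j w_{ij}\,\phi(x_j-x_i)+(Bu)_i,\qquad \phi(s)=s+\varepsilon s^3, \tag{1}$$

with $|a|\le1$ and $0<\varepsilon\le1$. The columns of $B$ are the coordinate vectors of the $M\ge1$ drivers, and at least two nodes are not drivers. We write Eq. (1) as

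$$\dot x=Ax+\varepsilon F(x)+Bu, \tag{2}$$

where $F$ is homogeneous and cubic. The matrix $A$ has the form used in the simulations of [3], and the bounds on $a$ and $w_{ij}$ only fix the unit of time.

Let $L_k$ be the layer of nodes at distance $k$ from the set of drivers, let $V_k=L_0\cup\dots\cup L_k$, and let $r$ be the largest distance. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The energy of an input is $\mathcal E=\int_0^{T_f}\|u\|^2dt$. The worst-case cost $E_{\max}$ is the supremum, over initial and final states in $[-1,1]^N$, of the infimal energy of an exact transfer in time $T_f$. Put $T_*=\min(1,T_f)$.

We begin with *lower bounds*, for which we take $a>0$ and $x(0)=0$. For comparison, the argument of [5] applies to the linear case $\varepsilon=0$ as follows. The Gramian is at most $\sum_{j\ge0}U^j\tilde B\tilde B^{\rm T}U^j$, where $U=(I+A)(I-A)^{-1}$ and $\tilde B=\sqrt2(I-A)^{-1}B$. Here $\|U\|\le q<1$, with $q$ depending only on $a$ and $d$. Some unit vector is annihilated by the first $\lfloor (N-1)/M\rfloor$ terms. Hence, for every $T_f$,

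$$E_{\max}\ge\tfrac12(1-q^2)\,q^{-2\lfloor (N-1)/M\rfloor}\qquad(\varepsilon=0). \tag{3}$$

For Eq. (1) we have $\frac12\frac{d}{dt}\|x\|^2\le-a\|x\|^2+\|x\|\,\|u\|$, and therefore

$$\mathcal E\ge\max(2a,\,1/T_f)\,\sup_t\|x(t)\|^2. \tag{4}$$

The all-ones target thus costs at least $2aN$. Next take a target equal to $1$ at a node of $L_r$. Let $\mu_k\ge1$ be the largest modulus attained during the transfer by a node at distance at least $k$. For $k\ge1$, the equation of the node attaining $\mu_k$, at the moment it does so, gives $a\phi(\mu_k)\le d\,\phi(\mu_{k-1}-\mu_k)$. Since $\phi(a\mu_k/d)\le(a/d)\phi(\mu_k)$, we get $\mu_{k-1}\ge(1+a/d)\mu_k$. Integrating the same equation gives $\mu_k\le dT_f\phi(2\mu_{k-1})\le10dT_f\mu_{k-1}^3$. Iterating each inequality and using Eq. (4), we obtain

$$E_{\max}\ge\max\Big\{2aN,\ \ 2a(1+a/d)^{2r},\ \ \frac{T_f^{-2+3^{-r}}}{10d}\Big\}. \tag{5}$$

We now consider *upper bounds*. Suppose a node $p$ oscillates rapidly between $v+\Lambda$ and $v-\Lambda$, with $\Lambda$ large. The mean cubic force on a neighbor $j$ is then proportional to

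$$3\Lambda^2w_{jp}(v-x_j)+w_{jp}(v-x_j)^3 .$$

This is the familiar effect of a dither [14]: the links at $p$ become almost linear and much stronger than all other links. For a short time, $p$ and its neighbors form an isolated linear star. If its weights are distinct, the star can be controlled through $v$, and the neighbors can be made to oscillate in their turn.

The difficulty is to repeat this with the *same* amplitude ratio in every layer, on a graph with cycles. We achieve this by making every transfer exact and by canceling its net cubic impulse on the next layer (Section II of the Supplemental Materials).

Call the weights *$\gamma$-separated* if each is at least $\gamma$ and any two links with a common endpoint have weights at least $\gamma$ apart. This forces $d\le1/\gamma$. Conversely, if $2d\gamma\le1$, greedy rounding to multiples of $\gamma$ makes any weighting $\gamma$-separated while moving each weight by at most $2d\gamma$. The estimates can be summarized as follows.

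**Theorem 1.** *For each $\gamma>0$ there is a constant $K=K(\gamma)$ such that every network (1) with $\gamma$-separated weights satisfies, for every driver set and every $T_f>0$,*

$$E_{\max}\le\frac{M\,K^{r}}{\varepsilon\,T_*^{2}}. \tag{6}$$

*If $a>0$, Eq. (5) also holds. Thus, for fixed $\gamma$, $\varepsilon$, $T_f$ and $a>0$, we have $\ln E_{\max}=\Theta(r+\ln N)$ as $N\to\infty$.*

Three consequences follow for damped networks with separated weights. First, if the diameter is $O(\ln N)$, any single driver achieves $E_{\max}=N^{\Theta(1)}$, while the linear network needs at least $e^{cN}$ by Eq. (3). The cost remains polynomial even if $\varepsilon$ is an inverse power of $N$. Second, the short-time exponent lies between $2-3^{-r}$ and $2$. Third, the choice of drivers, left open for linear networks in [3], becomes a covering problem. Repeatedly adding the node farthest from the current drivers minimizes $r$ within a factor of two [15], and hence minimizes $\ln E_{\max}$ within a constant factor for large $N$.

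Theorem 1 does not give uniform bounds for hubs, or for equal or nearly equal weights. To treat these, we quantify the structural equivalence discussed in [3]. Write $w(i,J)=\sum_{j\in J}w_{ij}$. Let $\pi_0$ be the partition in which each driver is alone and all other nodes form one cell. Two nodes in a cell of $\pi_t$ remain together in $\pi_{t+1}$ if they have the same weight $w(\cdot,J)$ to every other cell $J$ of $\pi_t$. Let $\ell$ be the first $t$ at which all cells are singletons.

If there is no such $t$, the states that are constant on the final cells form a subspace invariant under every input, and $E_{\max}=\infty$. This is the known obstruction from almost equitable partitions [16].

Call each layer, and each cell of each $\pi_t$, a *test set*. The *resolution* $\delta$ is the largest number in $(0,1]$ such that, for every test set $J$, any two of the numbers $0$ and $w(i,J)$, $i\notin J$, are equal or at least $\delta$ apart. Unit weights give $\delta=1$.

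**Theorem 2.** *There is an absolute constant $C$ such that every network (1) with $\ell<\infty$, whatever its degrees, satisfies*

$$E_{\max}\le\frac{\exp\!\big[C\,\ell^4\ln^3(N/\delta)\big]}{\varepsilon\,T_*^{2}}. \tag{7}$$

*(i) Fix the graph and the drivers. If the weights are independent with densities at most $b$, then $\ell\le r$ and $\delta\ge N^{-4}$ with probability at least $1-6b/N$.*

*(ii) If all weights equal $1$ and $a>0$, then $E_{\max}\ge c\,e^{c\ell}$ for every $T_f$, where $c>0$ depends only on $a$ and $d$.*

By (i), at fixed $\varepsilon$ and $T_f$, a randomly weighted network of diameter $O(\ln N)$ can, with high probability, be controlled from a given node with energy $\exp[O(\ln^7N)]$. This holds however heterogeneous its degrees are. For unit weights, bounded degree, damping and one driver, $\ln N=O(\ell)$, so $\ln E_{\max}$ lies between multiples of $\ell$ and $\ell^7$ for large $N$. In that setting, the proposal of [3] to drive the node from which the others look most dissimilar is therefore correct up to a power of $\ln E_{\max}$.

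Eq. (7) comes from a quantitative form of the saturation method [10] that applies to any cubic system. Let $F(x,y,z)$ denote the symmetric trilinear form with $F(x,x,x)=F(x)$. Given $m$, let $\Omega_0$ be the set of vectors in $[-1,1]^N$ supported on the drivers, and define

$$\Omega_{k+1}=[-1,1]^N\cap m\,\mathrm{conv}\big(\Omega_k\cup F(\Omega_k)\big). \tag{8}$$

**Theorem 3.** *In Eq. (2), let $A$ be any matrix and $F$ any homogeneous cubic map. Let $m\ge100N$ satisfy $|Ax|\le m|x|$ and $|F(x,y,z)|\le m|x||y||z|$. If $\Omega_D=[-1,1]^N$ for some $D\ge1$, then $E_{\max}\le m^{CD^2}/(\varepsilon T_*^2)$, with $C$ an absolute constant.*

The number $D$ counts the parallel steps needed to build every direction from the driven ones. Multiplication can double the degree of a polynomial in one step, which is why the many neighbors of a hub can be separated in logarithmically many steps.

In conclusion, the exponential energy barrier of linear undirected networks is not stable under a cubic correction to the coupling. The saving comes from excursions to amplitudes of order $\varepsilon^{-1/2}$ and beyond, so it requires the cubic law to hold at those amplitudes. Our constants are large, and our inputs are obtained from a fixed-point theorem; we make no claim about their efficient computation or their robustness to noise. It remains open to close the gap between $\ell$ and $\ell^7$, and to decide whether random weights also permit polynomial energy.

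---

## Supplemental Materials

*for "Controlling networks with cubic couplings: Is exponential energy needed?"*

### I. Rescaling of amplitude and time

We use the standard scaling that makes the nonlinear term dominant [12,17]. Put $\rho=4T_*^{-1/2}$ and $x(t)=\rho\,\varepsilon^{-1/2}z(\rho^2t)$. After rescaling the input, Eq. (2) becomes

$$\dot z=G_\nu(z)+Bu,\qquad G_\nu(z)=F(z)+\nu Az, \tag{S1}$$

with $\nu=\rho^{-2}\le1$. The original energy is $\rho^4/\varepsilon$ times the new energy, and the unit cube is mapped into $|z|\le1/4$.

Suppose that Eq. (S1) can be steered between any two points of $|z|\le1/4$ in time at most $1$, with energy at most $\mathcal E_*$. In the original variables, steer the initial state to $0$, wait there with $u=0$, and steer to the final state so as to arrive at time $T_f$. This gives

$$E_{\max}\le512\,\mathcal E_*/(\varepsilon T_*^2). \tag{S2}$$

More generally, a construction *at scale* $\rho\ge1$ has its states multiplied by $\rho$, its times by $\rho^{-2}$ and its inputs by $\rho^3$. Its energy is multiplied by $\rho^4$.

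### II. Control through oscillating nodes

We prove Eq. (6). In this section $d=\lfloor1/\gamma\rfloor$, and all constants, including those in $O(\cdot)$, depend only on $\gamma$. In particular they do not depend on $N$, on the layer, or on the parameter $\Lambda$ below.

**Lemma 1.** *Let $w_j\in[\gamma,1]$, $j\in J$, be pairwise at least $\gamma$ apart, and let $\Theta_0=5d+7$. For $p,y,q\in\mathbb R^J$ there is a scalar input $v\in L^\infty[0,\Theta_0]$, continuous in $(p,y,q)$, such that the solution of*

$$\dot\xi_j=w_j(v-\xi_j),\qquad\xi(0)=p,$$

*has $\xi(\Theta_0)=y$ and $\int_0^{\Theta_0}\xi_j^3\,dt=q_j$ for all $j$. For bounded data, $v$ and $\xi$ are bounded uniformly in the weights.*

*Proof.* The $w_j$ are distinct and nonzero, so the system is controllable. Minimum-energy inputs transfer any state to any other in unit time, and they depend linearly on the two states.

The inputs $v=1$ and $v=1+\cos2\pi nt$, $1\le n\le|J|$, have solutions of period one. Over a period, the integrals of $\xi_j^3$ are respectively

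$$Q_{0,j}=1,\qquad Q_{n,j}=1+\frac32\,\frac{w_j^2}{w_j^2+4\pi^2n^2}.$$

The vectors $Q_n-Q_0$ form a Cauchy matrix up to nonzero row factors. Hence the $Q_n$ span $\mathbb R^J$.

Given $s\in\mathbb R$, multiply the $n$th periodic solution by $s^{1/3}$. Go from $0$ to its initial point, follow it for one period, and return to $0$. Then repeat the first and third steps with the opposite sign. The transfers cancel in the integrals, so this loop of duration $5$ contributes exactly $sQ_n$.

Now go from $p$ to $0$, run one loop for each $n=0,\dots,|J|$, wait at $0$ if necessary, and go to $y$. Choose the coefficients $s$ to depend linearly on the part of $q$ not supplied by the first and last transfers. The construction is continuous in the data and in the weights, and the admissible weights form a compact set. ∎

*An ideal system for one layer.* Color $L_k$ with $d^2$ colors so that nodes with a common neighbor have different colors. Divide $[0,\Theta]$, where $\Theta=d^2\Theta_0$, into $d^2$ equal phases. In each phase the nodes of one color are *active*. A node $j\in L_{k+1}$ then has at most one active neighbor $p$. Consider

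$$\dot\xi_j=w_{jp}(v_p-\xi_j),\qquad j\in L_{k+1}, \tag{S3}$$

where the right side is zero if $j$ has no active neighbor.

Given $\xi(0)$, $\eta$ and $q$, apply Lemma 1 in each phase to the neighbors in $L_{k+1}$ of each active node. If the phase ends at time $t$, require for these neighbors that

$$\xi_j(t)=\eta_j,\qquad\int_0^t\xi_j^3=q_j-(\Theta-t)\eta_j^3 .$$

Both identities persist while $j$ has no active neighbor, and every $j$ is treated at least once. Therefore

$$\xi(\Theta)=\eta,\qquad\int_0^\Theta\xi_j^3=q_j. \tag{S4}$$

The inputs $v_p$ depend continuously on $(\xi(0),\eta,q)$. If $|\xi(0)|\le1$, $|\eta|\le2$ and $|q|\le1$, all data passed to Lemma 1 are $O(1)$. Fix $H=H(\gamma)\ge3$ such that in this case $|v_p|,|\xi|\le H-1$ at all times.

*The induction hypothesis.* Let $\Lambda$ be a large perfect square, to be fixed in terms of $\gamma$, and put $R_k=H(2\Lambda)^k$. Let $G$ be any bounded, globally Lipschitz field that agrees on $|z|\le R_k$ with some $G_\nu$, $0\le\nu\le1$.

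As in [12], exactness will come from Brouwer's theorem. A fixed point need not depend continuously on the data, so we carry the fixed-point problem itself through the induction.

A *$k$-scheme* for $\dot z=G(z)+Bu$ consists of a duration $\tau_k\le\Theta\Lambda^{-2}$, a nonempty compact convex set $\mathcal Q$ of finite dimension, and continuous maps

$$(z^0,y,\lambda)\mapsto u\in L^2([0,\tau_k];\mathbb R^M),\qquad(z^0,y,\lambda)\mapsto\Psi\in\mathcal Q,$$

defined on $\mathbb R^N\times\mathbb R^{V_k}\times\mathcal Q$. Whenever $|z^0|,|y|\le1$ and $\Psi(z^0,y,\lambda)=\lambda$, the solution starting from $z^0$ must satisfy:

- (a) $z(\tau_k)=y$ on $V_k$;
- (b) $\int_0^{\tau_k}z_j^3\,dt=0$ for $j\in L_k$;
- (c) at all times $|z|\le R_k$, and $|z_j|\le H$ for $j\notin V_{k-1}$, where $V_{-1}=\emptyset$;
- (d) the energy is at most $M\Lambda^{6(k+1)}$.

**Lemma 2.** *If $\Lambda$ is large enough in terms of $\gamma$, a $k$-scheme exists for every $k\le r$ and every such $G$.*

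*Proof.* For $k=0$, let $\mathcal Q$ be a point and $\tau_0=\Lambda^{-2}$. Make driver $i$ follow the piecewise linear path through

$$z_i^0,\quad0,\quad-\big[((z_i^0)^3+y_i^3)/2\big]^{1/3},\quad0,\quad y_i$$

at equally spaced times. Solve for the other nodes and put $u_i=\dot z_i-G_i(z)$. Properties (a) and (b) hold by construction. The other nodes move by $O(\Lambda^{-2})$ and the energy is $O(M\Lambda^2)$, which gives (c) and (d).

Assume the statement for $k$, and let $G$ agree with $G_\nu$ on $|z|\le R_{k+1}$. The field $(2\Lambda)^{-3}G(2\Lambda\,\cdot)$ agrees with $G_{\nu/(2\Lambda)^2}$ on $|z|\le R_k$. Its $k$-scheme, taken at scale $2\Lambda$, therefore applies to $G$. We call each use of it a *jump*. A jump lasts $O(\Lambda^{-4})$. Put

$$h=\Lambda^{-3/2},\qquad n=\Theta/h,\qquad\Delta=h/(3\Lambda^2).$$

Introduce parameters $\eta\in[-2,2]^{L_{k+1}}$ and $q\in[-1,1]^{L_{k+1}}$. Take the ideal solution (S3)–(S4) with $\xi(0)=z^0|_{L_{k+1}}$. Let $v_p^s$ be the mean of $v_p$ over $[(s-1)h,sh]$, an interval contained in one phase. For $s=1,\dots,n$, do the following.

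1. Jump to the target on $V_k$ that equals $(-1)^s\Lambda+v_p^s$ at each active node $p$ and is zero elsewhere.
2. Pause, with $u=0$, for time $\Delta$.

Finish with a jump to $y|_{V_k}$. The total duration satisfies

$$\tau_{k+1}=n\Delta+(n+1)\,O(\Lambda^{-4})=\Theta\Lambda^{-2}\big[\tfrac13+O(\Lambda^{-1/2})\big]\le\Theta\Lambda^{-2}.$$

The new parameter $\lambda$ consists of $\eta$, $q$, and a separate parameter for each of the $n+1$ jumps. The new map $\Psi$ updates the parameter of a jump by the old map, evaluated at the rescaled initial state and target of that jump. It updates the remaining parameters by

$$\eta_j\mapsto\eta_j+y_j-z_j(\tau_{k+1}),\qquad q_j\mapsto q_j-3\Lambda^2\int_0^{\tau_{k+1}}z_j^3\,dt, \tag{S5}$$

followed by projection onto $[-2,2]$ and $[-1,1]$, respectively. Since $G$ is globally Lipschitz, the input and $\Psi$ are defined and continuous for all arguments.

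Now let $|z^0|,|y|\le1$ and let $\lambda$ be a fixed point. We make the estimates up to the first time, if there is one, at which a node outside $V_k$ reaches modulus $H$.

Every jump has a target of norm at most $\Lambda+H\le2\Lambda$. If it starts in $|z|\le2\Lambda$, it satisfies (a)–(d) at scale $2\Lambda$ and ends in $|z|\le\Lambda+H$. In the following pause all speeds are $O(\Lambda^3)$, so every node moves by $O(\Lambda^{-1/2})$. The next jump thus also starts in $|z|\le2\Lambda$. By induction this applies to all jumps, and $|z|\le R_{k+1}$ throughout.

During a jump, the nodes of $L_k$ are $O(\Lambda)$ by (c). Hence, for $j\in L_{k+1}$,

$$\dot z_j=\sum_{p\in L_k}w_{jp}z_p^3+O(\Lambda^2).$$

So $z_j$ moves by $O(\Lambda^{-1})$ during the jump. By (b), its net change over the whole jump is only $O(\Lambda^{-2})$.

Let $z_j^s$ be the value of $z_j$ at the end of jump $s$. During the next pause, every neighbor of $j$ other than an active one is $O(1)$. For the active neighbor $p$,

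$$z_p-z_j=(-1)^s\Lambda+v_p^s-z_j^s+O(\Lambda^{-1/2}).$$

Expanding the cube gives

$$\dot z_j=w_{jp}\big[(-1)^s\Lambda^3+3\Lambda^2(v_p^s-z_j^s)\big]+O(\Lambda^{3/2}).$$

Adding the changes over the pause and the next jump, and using $\Lambda^{-2}=h\Lambda^{-1/2}$, we find

$$z_j^{s+1}-z_j^s=w_{jp}\Big[\tfrac13(-1)^s\Lambda^{-1/2}+h(v_p^s-z_j^s)\Big]+O(h\Lambda^{-1/2}). \tag{S6}$$

If $j$ has no active neighbor, this holds with $w_{jp}=0$.

The ideal values $\xi_j^s=\xi_j((s-1)h)$ satisfy $\xi_j^{s+1}-\xi_j^s=w_{jp}h(v_p^s-\xi_j^s)+O(h^2)$. Since $w_{jp}$ is constant in each phase, the partial sums of the alternating term in Eq. (S6) are $O(\Lambda^{-1/2})$. The errors $e^s=z_j^s-\xi_j^s$ therefore obey

$$|e^{s+1}|\le O(\Lambda^{-1/2})+h\sum_{i\le s}|e^i|,\qquad e^1=O(\Lambda^{-2}).$$

Gronwall's inequality gives $e^s=O(\Lambda^{-1/2})$, because $nh=\Theta$. Nodes outside $V_{k+1}$ have no neighbor in $V_k$, so they move by $O(\Lambda^{-2})$ in total. For large $\Lambda$, all nodes outside $V_k$ thus stay below $H-1/2$ in modulus. The estimates consequently hold to the end, and (c) follows.

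The jumps last $O(\Lambda^{-5/2})$ altogether. By Eq. (S4), for $j\in L_{k+1}$,

$$z_j(\tau_{k+1})=\eta_j+O(\Lambda^{-1/2}),\qquad3\Lambda^2\int_0^{\tau_{k+1}}z_j^3\,dt=q_j+O(\Lambda^{-1/2}).$$

The two expressions in Eq. (S5) are therefore $y_j+O(\Lambda^{-1/2})$ and $O(\Lambda^{-1/2})$, and the projections leave them unchanged. Since $\lambda$ is a fixed point, $z_j(\tau_{k+1})=y_j$ and $\int z_j^3\,dt=0$ exactly. Together with the final jump, this proves (a) and (b). The energy bound grows by the factor $(n+1)(2\Lambda)^4\le\Lambda^6$, which proves (d). ∎

Apply Lemma 2 with $k=r$, taking for $G$ the composition of $G_\nu$ with the projection onto $|z|\le R_r$. For any $z^0$ and $y$ in the unit cube, Brouwer's theorem supplies a fixed point $\lambda$. By (c), the resulting trajectory solves Eq. (S1). Eq. (S2) now gives Eq. (6) with $K=512\Lambda^{12}$. This completes the proof of Theorem 1.

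### III. Energy cost of saturation

We prove Theorem 3. The sets $\Omega_k$ are compact, convex, symmetric and increasing. Let $\|\cdot\|_k$ be the norm on the span of $\Omega_k$ whose unit ball is $\Omega_k$. Then $\|x\|_{k+1}\le\|x\|_k$. The set $P_k=\mathrm{conv}\,F(\Omega_k)$ is symmetric and satisfies $P_k\subset m\Omega_{k+1}$. The identity

$$F(x,y,z)=\frac1{24}\sum_{s,t=\pm1}st\,F(x+sy+tz)$$

shows that

$$F(x,y,z)\in\tfrac92P_k\qquad(x,y,z\in\Omega_k). \tag{S7}$$

Consequently,

$$F(x)-F(y)\in14\max(\|x\|_k,\|y\|_k)^2\,\|x-y\|_k\,P_k. \tag{S8}$$

**Lemma 3.** *Let $k\ge0$ and $0<\kappa\le1$. There is a duration $\tau$ and, for each $y\in\Omega_k$, an input $u\in L^2[0,\tau]$ and a continuous path $Y$ in the span of $\Omega_k$, such that $X(t)=\int_0^t[F(Y)+Bu]$ satisfies*

$$X(\tau)=y,\qquad\sup_t\|X-Y\|_k\le m^4,\qquad\int_0^\tau\big(1+\|Y\|_k^2\big)dt\le\kappa. \tag{S9}$$

*Both $u$, in $L^2$, and $Y$, in the uniform norm, depend continuously on $y$. The energy is at most $\mathcal E_k(\kappa)$, where*

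$$\mathcal E_0(\kappa)=N/\kappa,\qquad\mathcal E_{k+1}(\kappa)=m\,(2m^3/\kappa)^4\,\mathcal E_k(m^{-17}\kappa).$$

*Proof.* For $k=0$, take $\tau=\kappa$, $Y=0$ and $Bu=y/\kappa$.

For the induction step, note that a compact set contains a basis of its span with maximal volume. By Cramer's rule, every point of its convex hull has coefficients in $[-1,1]$ in this basis. Applied to $\Omega_k\cup F(\Omega_k)$, this gives a decomposition, linear in $y\in\Omega_{k+1}$,

$$y=y'+y'',\qquad y'\in m^2\Omega_k,\quad y''\in m^2P_k.$$

Applied to $F(\Omega_k)$, it gives $c_1,\dots,c_n\in\Omega_k$, with $n\le N$, such that every point of $P_k$ has coefficients in $[-1,1]$ in the basis $F(c_1),\dots,F(c_n)$.

Put $\Lambda=m^3/\kappa$, $\rho=2\Lambda$ and $\kappa'=m^{-17}\kappa$. The new path $Y^+$ starts at $0$ and visits

$$\Lambda c_1,\ -\Lambda c_1,\ \dots,\ \Lambda c_n,\ -\Lambda c_n,\ y' .$$

To jump from one point $p$ to the next point $p'$, use the level-$k$ construction with parameter $\kappa'$, at scale $\rho$, with displacement $p'-p\in\rho\,\Omega_k$. If its input and paths are $u$, $X$ and $Y$, use the input $u$ and put $Y^+=p+X$. At each point $\pm\Lambda c_i$, insert a pause with $u=0$ and $Y^+$ constant. The lengths of the pauses are chosen below.

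Let $X^+=\int[F(Y^+)+Bu]$ and $Z=X^+-Y^+$. Then $\dot Z=F(Y^+)-F(Y)$ during a jump, and $\dot Z=\pm\Lambda^3F(c_i)$ during a pause.

For each jump, Eq. (S9) at scale $\rho$ gives $\|Y^+-Y\|_k\le2m^4\rho$ and $\int(\rho^2+\|Y\|_k^2)\le\kappa'$. Hence

$$\int\max(\|Y\|_k,\|Y^+\|_k)^2\,dt\le8m^8\kappa'. \tag{S10}$$

There are $2n+1\le m/30$ jumps. By Eq. (S8), their accumulated contribution to $Z$ lies at all times in

$$\frac m{30}\cdot14\cdot8m^8\kappa'\cdot2m^4\rho\;P_k\subset P_k.$$

Let $\sigma\in P_k$ be their total contribution. It depends continuously on $y'$ and does not depend on the lengths of the pauses. We can therefore compensate for it exactly. Write

$$y''-\sigma=\sum_it_iF(c_i),\qquad|t_i|\le2m^2,$$

and let the pause at $\pm\Lambda c_i$ last $\Lambda^{-3}(m^2\pm t_i/2)$. The total duration is independent of $y$, and $u$ and $Y^+$ depend continuously on $y$.

At the end, $Y^+=y'$ and $Z=y''$, so $X^+=y$. At all times,

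$$Z\in(2nm^2+1)P_k\subset m^4\Omega_{k+1}.$$

The pauses contribute at most $2nm^2\Lambda^{-3}(1+\Lambda^2)\le\kappa/2$ to the integral in Eq. (S9). By Eq. (S10), the jumps contribute at most $m^9\kappa'\le\kappa/2$. Finally, the energy is at most $(2n+1)\rho^4\mathcal E_k(\kappa')$. ∎

Take $k=D$, so that $\|\cdot\|_D=|\cdot|$, and take $\kappa=m^{-15}$. The recursion gives energy $m^{O(D^2)}$, and $\tau\le\kappa\le1$. Apply the input for $y\in[-1,1]^N$ to Eq. (S1), starting from $|z^0|\le1/4$, and put $e=z-z^0-X$. As long as $|e|\le1/2$, we have $|z-Y|\le2m^4$ and

$$|\dot e|\le|F(z)-F(Y)|+|Az|\le7m^5(|Y|+2m^4)^2\le56m^{13}(1+|Y|^2).$$

Thus $|e|\le56m^{-2}<1/2$ throughout. The solution exists on $[0,\tau]$ and ends at $z^0+y+e(\tau;y)$, which is continuous in $y$.

For a target $|z^1|\le1/4$, the map $y\mapsto z^1-z^0-e(\tau;y)$ sends the unit cube into itself. A fixed point gives an exact transfer, and Eq. (S2) proves Theorem 3.

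### IV. Separating structurally distinct nodes

We prove Eq. (7) by bounding $D$. For the network (1),

$$F(x,y,z)_i=-a\,x_iy_iz_i+\sum_jw_{ij}(x_j-x_i)(y_j-y_i)(z_j-z_i).$$

Products of vectors below are entrywise, and $1_J$ is the indicator of $J$. By induction on $t$, all nodes outside $V_t$ lie in one cell of $\pi_t$. Hence $r\le\ell+1$.

Vectors supported on the drivers are available initially. In one *step* we may form, in parallel, any linear combinations of available vectors and of values $F(x,y,z)$ on available vectors. In the construction below, all vectors and all sums of absolute coefficients are bounded by $\beta=(10N/\delta)^{C_0}$, with $C_0\ge1$ an absolute constant.

Take $m=5\beta^3$, which meets the hypotheses of Theorem 3. By Eq. (S7), a vector obtained in $k$ steps lies in $\beta\Omega_k$. It therefore suffices to obtain every coordinate vector in $O(\ell^2\ln(N/\delta))$ steps. One more step then gives the whole cube, and Theorem 3 gives Eq. (7).

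*Multiplication on a layer.* For $j\in L_k$, $k\ge1$, put $n_j=w(j,L_{k-1})\in[\delta,N]$. For $f$ supported on $L_k$, define the vector $\Pi f$, supported on $L_{k-1}$, by

$$(\Pi f)_p=\sum_{j\in L_k}w_{pj}f_j/n_j .$$

This operation does not increase the sum of the absolute entries. If $y$ and $z$ vanish on $V_{k-1}$, then

$$F(1_{V_{k-1}},y,z)=f-\Pi f,\qquad f=n\,y\,z\,1_{L_k}. \tag{S11}$$

Suppose that $1_{V_s}$ for $0\le s<k$, and $g_s=1_{L_s}/n$ for $1\le s<k$, are available. Then we can recover $f$ from $f-\Pi f$. Indeed, $f_s=f-\Pi^sf$ vanishes on $V_{k-s-1}$, and Eq. (S11) gives

$$f_{s+1}=f_s-F(1_{V_{k-s-1}},\,g_{k-s},\,f_s),\qquad1\le s<k.$$

The last remainder $\Pi^kf$ is supported on the drivers and can be added back. Thus the product $y\star z=nyz1_{L_k}$ costs $O(r)$ steps.

**Lemma 4.** *Take at most $N$ vectors on $L_k$ with entries in $[0,1]$, and let $p_j$ be the list of their entries at node $j$. Suppose that any two of the points $0$ and $p_j$ are equal or at Euclidean distance at least $\vartheta$, where $0<\vartheta\le1$. Then the indicators of all sets $\{j:p_j=p\}$, $p\ne0$, can be formed in $O(\ln(N/\vartheta))$ rounds of entrywise products and linear combinations. The entries and coefficient sums involved are $O(1)$.*

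*Proof.* For each occurring $p\ne0$, let $P(x)=1-\|x-p\|^2/N$. The vectors

$$Z_i(j)=P(p_j)^{2^i}-P(0)^{2^i}$$

have entries in $[-1,1]$. The vector $Z_0$ is a quadratic polynomial in the given vectors with no constant term, and $Z_{i+1}=Z_i^2+2P(0)^{2^i}Z_i$. Once $2^i\ge N\vartheta^{-2}\ln(2N)$, the vector $Z_i$ is within $1/(2N)$ of the desired indicator.

These vectors lie in the span of the indicators, and their coefficient matrix is within $1/2$ of the identity in the row-sum norm. Each indicator is therefore an exact linear combination of them, with coefficient sum at most $2$. ∎

*Obtaining the layers.* Proceed through $k=1,\dots,r$. We have

$$F(1_{V_{k-1}})+a1_{V_{k-1}}=f-\Pi f,\qquad f=n1_{L_k},$$

so $n1_{L_k}$ is obtained in $O(r)$ steps. The linear map $y\mapsto ny$ turns $\star$ into the entrywise product on $L_k$. In these coordinates, apply Lemma 4 to $n^2/N^2$, with $\vartheta=\delta^2/N^2$. We obtain $1_J/n$ for each level set $J$ of $n$ on $L_k$. Linear combinations then give $1_{L_k}$, $1_{V_k}$, $g_k$ and $1_{L_k}/n^2$.

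All layers together cost $O(r^2\ln(N/\delta))$ steps. Afterwards, for $y$ and $z$ vanishing on $V_{k-1}$, the ordinary product

$$yz1_{L_k}=(y\star z)\star(1_{L_k}/n^2) \tag{S12}$$

costs $O(r)$ steps.

*Refining the partition.* A *piece* of $\pi_t$ is the intersection of a cell with a layer. The indicators of the pieces of $\pi_0$ are now available. Suppose that those of $\pi_t$ are available. For distinct pieces $I$ and $I'$,

$$F(1_I,1_I,1_{I'})=w(\cdot,I')1_I-w(\cdot,I)1_{I'}.$$

Use Eq. (S12) to multiply by the indicator of the piece nearer to the drivers, choosing either one in case of a tie. This isolates one of the two terms. If that piece is a driver, its term is available already. Subtraction gives the other term. Summing over pieces, we obtain $w(\cdot,J)1_I$ for every cell $J$ not containing $I$.

For each piece $I$ outside $L_0$, apply Lemma 4 to $1_I$ and the vectors $w(\cdot,J)1_I/N$, with $\vartheta=\delta/N$. The resulting level sets are exactly the pieces of $\pi_{t+1}$ inside $I$. One round of refinement thus costs $O(r\ln(N/\delta))$ steps. After $\ell$ rounds all coordinate vectors are available, which proves Eq. (7).

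*Random weights.* Under the hypothesis of Theorem 2(i), the weights are almost surely distinct. By induction, $\pi_t$ then consists of the singletons of $V_t$ and, if it is nonempty, the complement of $V_t$. So $\ell\le r$, and there are at most $3N$ test sets, all determined by the graph and the drivers.

For a test set $J$, the sums $w(i,J)$, $i\notin J$, involve disjoint sets of links. Each of the at most $N^2$ differences in the definition of $\delta$ is therefore identically zero or has density at most $b$. The probability that some nonzero difference is smaller than $N^{-4}$ in modulus is at most $3N\cdot N^2\cdot2bN^{-4}=6b/N$.

### V. Cost of nearly equivalent nodes

We prove Theorem 2(ii). By Eq. (4) we may assume $t=\ell-1\ge1$. Choose distinct nodes $i,i'$ in one cell of $\pi_t$. Consider a transfer from $0$ to a state with $x_i=1$ and $x_{i'}=0$, and let $R\ge1$ be the largest value of $|x|$ along it.

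We compare the two nodes on a tree, using the standard relation between refinement and covering trees [18]. Pad the list of neighbors of each node with copies of the node itself, until it has $d$ entries. This does not change Eq. (1). Nodes in one cell of $\pi_{s+1}$ then have equally many entries from each cell of $\pi_s$.

There is a rooted tree of depth $t$, with vertices $v$ labeled by pairs $(j_v,j'_v)$, that has the following properties. The root is labeled $(i,i')$. The two labels at depth $s$ lie in one cell of $\pi_{t-s}$. Each vertex $v$ of depth less than $t$ has $d$ neighbors, whose first and second labels run through the lists of $j_v$ and $j'_v$. To extend the tree at a vertex of depth $s$, remove its parent's labels, if any, from the two lists, and match the remaining entries within the cells of $\pi_{t-s-1}$.

Put $D_v=x_{j_v}-x_{j'_v}$. The two labels are either the same driver or both undriven, so the inputs cancel. At depth less than $t$,

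$$\dot D_v=-a\,c_vD_v+\sum_{v'\sim v}c_{vv'}(D_{v'}-D_v).$$

The coefficients are divided differences of $\phi$, of the form $1+\varepsilon(\alpha^2+\alpha\alpha'+\alpha'^2)$. They satisfy

$$c_v\ge1,\qquad0<c_{vv'}=c_{v'v}\le6(c_v+c_{v'}),\qquad c_{vv'}\le13R^2.$$

Choose an even integer $q=q(a,d)$ so large that $\kappa=(2d)^{1/(q-1)}$ obeys $24d^2(\kappa-1)\le a$. Let $\omega_v=(2d)^{-s}$ at depth $s$, and let $W=\sum\omega_vD_v^q$, summed over depths less than $t$. An edge from a parent $v$ to a child $v'$ of depth less than $t$ contributes

$$c_{vv'}(D_{v'}-D_v)\big(\omega_vD_v^{q-1}-\omega_{v'}D_{v'}^{q-1}\big)$$

to $\dot W/q$. This is positive only when $D_{v'}$ lies between $D_v$ and $\kappa D_v$. In that case it is at most $c_{vv'}(\kappa-1)\omega_vD_v^q$, and $\omega_vD_v^q\le2d\,\omega_{v'}D_{v'}^q$. The contribution is thus at most

$$12d(\kappa-1)\big(c_v\omega_vD_v^q+c_{v'}\omega_{v'}D_{v'}^q\big).$$

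Summed over edges, these terms use at most half of the damping term $a\sum c_v\omega_vD_v^q$.

At most $d^t$ edges lead to depth $t$, and each contributes at most $26R^2(2R)^q(2d)^{1-t}$. Therefore

$$\dot W/q\le-\tfrac a2W+52d\,2^{q-t}R^{q+2}.$$

Since $W(0)=0$ and $W(T_f)\ge1$, we obtain $R^{q+2}\ge a\,2^{t-q}/(104d)$. Eq. (4) gives $\mathcal E\ge2aR^2\ge c\,e^{c\ell}$, which completes the proof of Theorem 2.
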